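# Dual Estimates of High Degree in Concave Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual estimate of a nonconvex quadratic program can be strengthened by adding products of its linear constraints and by taking monomials as new variables. We study how much can be gained with polynomials of degree at most $d$. For a concave objective on a polytope with $n$ variables and $m$ constraints, the gap is at most $32\sqrt{n\ln(8m/n)/d}$ times the range of the objective, and products alone give this accuracy. Conversely, for $2\le d\le c_1n$ we construct a concave problem with at most $3n$ constraints whose gap is at least $c_2\sqrt{n/d}\,/\ln^4(n/d)$ times the range, even with arbitrary sums of squares as multipliers. Here $c_1,c_2$ are positive absolute constants. For polynomially many constraints this determines the worst case up to logarithmic factors.

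**Key words.** Dual estimates, concave quadratic programming, redundant constraints, sums of squares, degree lower bounds.

We consider the problem of finding

$$f^*=\min_{x\in P}K_0(x),\qquad P=\{x\in E^n:\ l_i(x)\ge 0,\ i=1,\dots,m\}, \tag{1}$$

where $K_0$ is quadratic and the $l_i$ are affine. The set $P$ is always nonempty and bounded.

If $K_0$ is nonconvex, the ordinary Lagrangian bound is $-\infty$. Shor [18, Section 3] improves it by adding the redundant constraints $l_il_j\ge0$. In Section 1 of the same paper he takes monomials as new variables, which leads to sums of squares. Both devices can be carried further and used together.

For $d\ge2$ let $T_d$ be the cone of finite sums of polynomials

$$q^2\,l_{i_1}\cdots l_{i_t},\qquad t\ge0,\quad 2\deg q+t\le d,$$

where indices may repeat. Let $H_d$ be the smaller cone in which only constant $q$ are allowed. Put

$$\Psi_d^*=\sup\{\gamma:K_0-\gamma\in T_d\},\qquad \Phi_d^*=\sup\{\gamma:K_0-\gamma\in H_d\}.$$

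Then $\Phi_d^*\le\Psi_d^*\le f^*$. The value $\Psi_2^*$ is Shor's estimate. No dual estimate built from such products and from monomials of degree at most $d/2$ exceeds $\Psi_d^*$. The sequence $\Psi_d^*$ is the sum-of-squares hierarchy of Schmüdgen type [11, 15]. The value $\Phi_d^*$ is given by a linear program [8, 17].

We ask how large the gap $\Delta_d=f^*-\Psi_d^*$ can be in comparison with the range

$$\omega=\max_PK_0-\min_PK_0 .$$

## 1. The Largest Possible Gap

THEOREM 1. *Let $K_0(x)=C(x)-|Ax|^2$, where $C$ is a convex quadratic function and $A$ is a $k\times n$ matrix of rank $k\ge1$. Let the diameter of $A(P)$ be at most $D>0$. Then for every $d\ge 2$*

$$f^*-\Psi_d^*\le 8D^2\sqrt{\frac{k\ln(8m/k)}{d}} . \tag{2}$$

*If $C$ is affine, the same inequality holds with $\Phi_d^*$ in place of $\Psi_d^*$.*

Our main result is that this bound cannot be substantially improved.

THEOREM 2. *There are absolute constants $c_1,c_2\in(0,1)$ with the following property. For $2\le d\le c_1n$ there is a polytope $P\subset E^\nu$, $\nu\le n$, given by at most $3\nu$ inequalities of the form $1+(a,x)\ge0$, such that for $K_0(x)=-|x|^2$ and $R=\max_P|x|$*

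$$\Psi_d^*\le-\nu,\qquad \frac{\Delta_d}{\omega}\ \ge\ \frac{\nu}{R^2}-1\ \ge\ c_2\,\frac{\sqrt{n/d}}{\ln^4(n/d)} .$$

Let $G(n,m,d)$ be the supremum of $\Delta_d/\omega$ over problems (1) with concave $K_0$, $\omega>0$, at most $n$ variables and at most $m$ constraints. When $C$ is affine, the value of $K_0$ at the midpoint of $x$ and $y$ exceeds the mean of $K_0(x)$ and $K_0(y)$ by $|A(x-y)|^2/4$. So we may take $D^2=4\omega$ in (2).

COROLLARY. *For $m\ge3n$ and $2\le d\le c_1n$,*

$$c_2\,\frac{\sqrt{n/d}}{\ln^4(n/d)}\ \le\ G(n,m,d)\ \le\ 32\sqrt{\frac{n\ln(8m/n)}{d}} .$$

Suppose that $m\ge 3n$ is polynomial in $n$. The Corollary then has three consequences for the worst concave problems, each up to logarithmic factors:

- no fixed degree is better than Shor's pairwise products;
- a relative gap $\rho$, where $2\le\rho\le\sqrt n$, requires degree $n/\rho^2$, and this degree suffices;
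- for $d\le c_1n$, sums of squares give no advantage over the linear program.

Sections 5 and 6 extend the lower bound to further redundant constraints, to branching, and to larger $m$.

Much better estimates are known for special polytopes. For the maximum of a positive semidefinite form, the semidefinite bound has ratio $\pi/2$ on a cube (Nesterov [13]). It has ratio $O(\ln m)$ on a polytope symmetric about the origin (Nemirovski, Roos and Terlaky [12]). For general polytopes, inscribed ellipsoids give a ratio of order $n^2$ [23]. The squared diameter of a convex body given by an oracle can be approximated within $O(n/\ln n)$ [5]. Bellare and Rogaway [3] proved that quadratic programming is hard to approximate, under complexity assumptions. The convergence of $\Psi_d^*$ for a fixed problem as $d\to\infty$ is a different question, for which see [21].

The closest lower bounds concern Boolean problems. Polynomial gaps for sums of squares are known for the densest subgraph [4] and for the maximum clique [1]. The relation between $d$ and $\sqrt{n/d}$ occurs in [10] as the density of random three-variable parity equations that degree $d$ fails to refute. These results do not give Theorem 2 by the usual reduction, because a concave penalty that enforces Boolean values also enlarges $\omega$. We know of no earlier matching bounds for $G(n,m,d)$.

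## 2. Products of Several Linear Constraints

The proof of Theorem 1 uses repeated conditioning, in the manner of Barak, Raghavendra and Steurer [2]. It needs a known geometric fact (cf. Gluskin [6]), whose short proof we include.

LEMMA 1. *Let $v_1,\dots,v_m$ be vectors and $V$ a subspace of dimension $j$, $1\le j\le m$. There is a unit vector $\theta\in V$ such that*

$$|(\theta,v_i)|\le|v_i|\sqrt{8\ln(8m/j)/j},\qquad i=1,\dots,m .$$

*Proof.* Let $g$ be a standard Gaussian vector in $V$, and put $\tau^2=2\ln(8m/j)$. Each event $|(g,v_i)|\le\tau|v_i|$ has probability at least $1-j/(8m)$. By Šidák's inequality [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So all these events occur with probability at least $e^{-j/4}$.

By the Chernoff bound, $|g|^2\le j/4$ has probability at most $(e^{3/4}/4)^{j/2}<e^{-j/4}$. Hence some $g$ lies in all the slabs and has $|g|>\sqrt j/2$. Take $\theta=g/|g|$. ∎

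Put $l_0=1$. By the Farkas lemma, every affine function that is nonnegative on $P$ is a nonnegative combination of $l_0,\dots,l_m$. This applies to $1\pm x_j/M$ for large $M$. Averaging products of these functions shows that $1\pm x^\alpha/M^{|\alpha|}\in H_r$ for every monomial $x^\alpha$ of degree at most $r$. Thus $1$ is an interior point of $H_r$ in the space of polynomials of degree at most $r$.

Call a linear functional $\varphi$ on this space *admissible of degree $r$* if $\varphi(1)=1$ and $\varphi\ge0$ on $H_r$. For $r\ge 1$ its *mean* $\bar x=(\varphi(x_1),\dots,\varphi(x_n))$ belongs to $P$.

Let $r\ge2$. If $\varphi(l_i)>0$, then

$$\varphi_i(F)=\varphi(l_iF)/\varphi(l_i)$$

is admissible of degree $r-1$. Denote its mean by $\bar x^{(i)}$ and put $v_i=A(\bar x^{(i)}-\bar x)$. In particular $v_0=0$. If $\varphi(l_i)=0$, then $\varphi(l_iF)=0$ whenever $\deg F\le r-1$, because $1$ is interior to $H_{r-1}$. In this case put $v_i=0$.

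A vector $u\ge0$ with $\sum_{i=0}^m u_il_i\equiv1$ will be called a *partition*. For a partition, the numbers $p_i=u_i\varphi(l_i)$ are probabilities, and $\varphi=\sum p_i\varphi_i$ on polynomials of degree at most $r-1$. Define

$$\delta(\varphi)^2=\max_u\sum_ip_i|v_i|^2 .$$

The maximum over partitions exists, since this is a feasible linear program with value at most $D^2$.

LEMMA 2. *If $\varphi$ is admissible of degree at least $2$, then*

$$\varphi\big(|A(x-\bar x)|^2\big)\le 8D\,\delta(\varphi)\sqrt{k\ln(8m/k)} .$$

*Proof.* Put $z=A(x-\bar x)$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of the symmetric matrix $S=\varphi(zz^T)$. Note that $k\le n<m$, since $P$ is bounded.

For a unit vector $\theta$ we have $|(\theta,z)|\le D$ on $P$. Therefore

$$\tfrac12\big(1\pm(\theta,z)/D\big)=\sum_i u_i^{\pm}l_i,\qquad u^\pm\ge0 .$$

The vector $u=u^++u^-$ is a partition, and $(\theta,z)=D\sum(u_i^+-u_i^-)l_i$. Multiply the last identity by $(\theta,z)$ and apply $\varphi$:

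$$(S\theta,\theta)=D\sum_i(u_i^+-u_i^-)\varphi(l_i)\,(\theta,v_i)\le D\sum_ip_i|(\theta,v_i)| .$$

Choose $\theta$ by Lemma 1 in the span of the first $j$ eigenvectors. Since $\sum p_i|v_i|\le\delta(\varphi)$, we obtain

$$\lambda_j\le D\,\delta(\varphi)\sqrt{8\ln(8m/j)/j}.$$

By the Cauchy inequality and comparison with integrals,

$$\Big(\sum_{j\le k}\sqrt{\ln(8m/j)/j}\Big)^2\le\sum_{j\le k}j^{-1/2}\sum_{j\le k}j^{-1/2}\ln\frac{8m}{j}\le4k\Big(\ln\frac{8m}{k}+2\Big)\le 8k\ln\frac{8m}k .$$

Summing the bounds for $\lambda_j$ proves the lemma. ∎

*Proof of Theorem 1.* The polynomial $K_0-\Psi_d^*$ lies on the boundary of $T_d$, while $1$ is an interior point. A supporting hyperplane gives a functional $\varphi^0$, nonnegative on $T_d$, with $\varphi^0(1)=1$ and $\varphi^0(K_0)=\Psi_d^*$.

Define random functionals $\varphi^1,\dots,\varphi^{d-1}$ as follows. Given $\varphi^t$, take a partition attaining $\delta(\varphi^t)$, and put $\varphi^{t+1}=(\varphi^t)_i$ with probability $p_i$. Then $\varphi^t$ is admissible of degree $d-t$. If $\bar x_t$ is its mean, the points $A\bar x_t$ form a martingale in $A(P)$.

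A random vector in a set of diameter at most $D$ has variance at most $D^2/2$. Hence

$$\sum_{t=0}^{d-2}\mathbb E\,\delta(\varphi^t)^2=\mathbb E\,|A\bar x_{d-1}-A\bar x_0|^2\le D^2/2 .$$

So for some $t\le d-2$ we have $\mathbb E\,\delta(\varphi^t)\le D/\sqrt{2(d-1)}\le D/\sqrt d$.

For this $t$, the functional $\varphi^t$ is nonnegative on squares of affine functions. By convexity, $\varphi^t(C)\ge C(\bar x_t)$. Therefore

$$\Psi_d^*=\mathbb E\,\varphi^t(K_0)\ge\mathbb E\,K_0(\bar x_t)-\mathbb E\,\varphi^t\big(|A(x-\bar x_t)|^2\big).$$

Since $K_0(\bar x_t)\ge f^*$, Lemma 2 gives (2). Squares were used only to estimate $\varphi^t(C)$, so for affine $C$ the argument applies to $H_d$ as well. ∎

## 3. A Polytope of Small Radius

We now construct the polytope of Theorem 2. Its constraints are arranged on a graph, as in a Tanner code [20], with a Hadamard code at each node. Fix $d\ge2$ and $h\ge2$, and put

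$$N=2^h,\qquad B=C_0hdN,\qquad \nu=B(N-1),\qquad C_0=64\cdot10^{24}.$$

Take $B$ left nodes and $B$ right nodes. Each node $i$ has $N-1$ *slots* $(i,\xi)$, labelled by the nonzero vectors $\xi\in\mathbb F_2^h$. Join the left slots to the right slots by a perfect matching. This gives $\nu$ edges, and each edge $e$ receives a variable $x_e$ and a sign $s_e=\pm1$. The matching and the signs will be chosen below.

If $e$ joins the left slot $(i,\xi)$ to the right slot $(j,\eta)$, write

$$x_{i,\xi}=x_e,\qquad x_{j,\eta}=s_ex_e .$$

The polytope $P$ is given by the inequalities

$$l_{i,p}(x)=1+\sum_{\xi\ne0}(-1)^{\xi\cdot p}\,x_{i,\xi}\ge0 \tag{3}$$

for all nodes $i$ and all $p\in\mathbb F_2^h$. Their number is $2BN\le3\nu$.

For $x\in P$, the numbers $\mu_i(p)=l_{i,p}(x)/N$ form a probability distribution on $\mathbb F_2^h$. Its Fourier coefficients are

$$\sum_p\mu_i(p)(-1)^{\xi\cdot p}=x_{i,\xi}. \tag{4}$$

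In particular $|x_e|\le1$ on $P$.

EXAMPLE. Let $h=2$ and denote the three quantities $x_{i,\xi}$ at one node by $a,b,c$. Then (3) reads

$$1+a+b+c\ge0,\quad 1+a-b-c\ge0,\quad 1-a+b-c\ge0,\quad 1-a-b+c\ge0 .$$

This is the tetrahedron whose vertices are the sign vectors with $abc=1$. For every $h$, a single node likewise allows all its coordinates to have absolute value $1$. The next lemma shows that all the nodes together force most coordinates to be small when $h$ is large.

LEMMA 3. *For every matching, the signs can be chosen so that $|x|^2\le193Bh^3$ for all $x\in P$.*

*Proof.* We use Maurey's empirical method (see [14] for its use with Fourier coefficients). Let $\tau=2^{-j}$, where $1\le j\le h$, and put $M=16h/\tau^2$.

A *sample* is a choice of $M$ points of $\mathbb F_2^h$ at each node. There are $2^{2BMh}$ samples. A sample assigns to each slot $(i,\xi)$ the average of $(-1)^{\xi\cdot p}$ over the points chosen at $i$.

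Call an edge *large* if the averages at both its slots have absolute value at least $\tau/2$. Call the sample *consistent* if, on every large edge $e$, the product of the two averages has sign $s_e$.

Choose the signs independently and uniformly. A fixed sample with $f$ large edges is consistent with probability $2^{-f}$. So a consistent sample with more than $3BMh$ large edges exists with probability at most $2^{-BMh}$. The sum of these bounds over $j$ is less than $1$. Fix signs for which no such sample exists for any $j$.

Now let $x\in P$, and draw $M$ independent points from $\mu_i$. By (4) and Hoeffding's inequality, some average at node $i$ differs from $x_{i,\xi}$ by at least $\tau/2$ with probability at most

$$2Ne^{-M\tau^2/8}=2Ne^{-2h}<1.$$

Choosing the points separately at each node, we obtain a sample in which all the differences are less than $\tau/2$.

On a large edge of this sample, the two averages have the signs of $x_e$ and $s_ex_e$. So the sample is consistent. Also, every edge with $|x_e|\ge\tau$ is large. It follows that

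$$\#\{e:|x_e|\ge\tau\}\le3BMh=48Bh^2/\tau^2 .$$

For each of the $h$ values of $\tau$, the edges with $\tau\le|x_e|\le2\tau$ therefore contribute at most $192Bh^2$ to $|x|^2$. The edges with $|x_e|<2^{-h}$ contribute at most $\nu4^{-h}\le B$. ∎

It remains to choose the matching. For a set $F$ of edges, define $\partial F\in(\mathbb F_2^h)^{2B}$ by taking as its $i$th component the sum of the labels of the slots that $F$ occupies at node $i$. For $\alpha\in(\mathbb F_2^h)^{2B}$, let $\|\alpha\|$ be the number of nonzero components.

LEMMA 4. *The matching can be chosen so that*

$$|F|\le8h\,\|\partial F\|\qquad\text{whenever } |F|\le64hd . \tag{5}$$

*Proof.* Fix $f$ with $1\le f\le64hd$, and put

$$u=(fN/B)^{1/3}\le10^{-8},\qquad y=u^2/N .$$

For a set of slots on one side, call a node *unbalanced* if the labels of its chosen slots have nonzero sum. Let $Z$ be the number of sets of $f$ slots on one side with at most $f/(8h)$ unbalanced nodes.

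Give a set of $j$ slots with $w$ unbalanced nodes the mass $(u/N)^jy^w$. At a single node, a nonempty set of labels with zero sum has $j\ge3$ elements, and there are at most $N^{j-1}/j!$ such sets of size $j$. Hence the total mass of all sets of slots on one side is at most

$$\Big(1+\sum_{j\ge3}\frac{u^j}{N\,j!}+y\sum_{j\ge1}\frac{u^j}{j!}\Big)^B\le\Big(1+\frac{3u^3}{N}\Big)^B\le e^{3f}.$$

Consequently

$$Z\le e^{3f}(N/u)^f(N/u^2)^{f/(8h)}.$$

Choose the matching uniformly at random. A given set of $f$ left slots is matched to a given set of $f$ right slots with probability

$$\binom\nu f^{-1}\le(f/\nu)^f\le(2u^3/N^2)^f.$$

If a set $F$ of size $f$ violates (5), then its slots on each side form one of the $Z$ sets counted above. The probability that such an $F$ exists is therefore at most

$$Z^2\Big(\frac{2u^3}{N^2}\Big)^f\le\big(2e^6u\cdot2^{1/4}u^{-1/(2h)}\big)^f\le(1000\sqrt u)^f\le10^{-f}.$$

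The sum over $f\ge1$ is less than $1$. ∎

## 4. The Dual Estimate for This Polytope

Fix a matching by Lemma 4, and then signs by Lemma 3. We shall construct a functional that is nonnegative on $T_d$ and takes the value $\nu$ at $|x|^2$. The construction is that of Grigoriev [7] and Schoenebeck [16], in a form for larger alphabets (cf. Tulsiani [22]).

Attach a variable $y_i\in\mathbb F_2^h$ to each node, and put

$$\chi_\alpha(y)=(-1)^{\sum_i\alpha_i\cdot y_i}.$$

A function of $y$ has *weight at most $w$* if it is a linear combination of characters $\chi_\alpha$ with $\|\alpha\|\le w$.

Call $\alpha$ *derivable* if $\|\alpha\|\le4d$ and $\alpha=\partial F$ for some $F$ with $|F|\le32hd$. This $F$ is unique, as one sees by applying (5) to the symmetric difference of two candidates. On functions of weight at most $4d$, define a linear functional by

$$\varphi(\chi_\alpha)=\begin{cases}\prod_{e\in F}s_e,&\text{if $\alpha$ is derivable, with $F$ as above},\\[2pt]0,&\text{otherwise.}\end{cases}$$

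In particular $\varphi(1)=1$.

Suppose that $\alpha=\partial F$ and $\beta=\partial F'$ are derivable and that $\|\alpha+\beta\|\le4d$. Then $|F\triangle F'|\le64hd$, and (5) improves this to $|F\triangle F'|\le32hd$. Hence

$$\alpha+\beta\ \text{ is derivable},\qquad\varphi(\chi_{\alpha+\beta})=\varphi(\chi_\alpha)\varphi(\chi_\beta). \tag{6}$$

Regard polynomials in $x$ as functions of $y$ through the substitution $x_e=(-1)^{\xi\cdot y_i}$, where $(i,\xi)$ is the left slot of $e$. A polynomial of degree $r$ then has weight at most $r$. Let $I_{i,p}$ be the indicator of the condition $y_i=p$.

LEMMA 5. (a) *If $g$ has weight at most $2d$, then $\varphi(g^2)\ge0$.*

(b) *If $g$ has weight at most $4d-3$, then $\varphi(l_{i,p}\,g)=N\varphi(I_{i,p}\,g)$ for every node $i$ and every $p$.*

*Proof.* (a) For $\|\alpha\|,\|\beta\|\le2d$, write $\alpha\sim\beta$ if $\alpha+\beta$ is derivable. By (6) this is an equivalence relation. Choose a representative $\rho$ in each class. For $g=\sum g_\alpha\chi_\alpha$, formula (6) gives

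$$\varphi(g^2)=\sum_\rho\Big(\sum_{\alpha\sim\rho}g_\alpha\,\varphi(\chi_{\alpha+\rho})\Big)^2\ge0 .$$

(b) For a left node, the substitution turns $l_{i,p}$ into $NI_{i,p}$ identically.

For a right node $j$, let $e$ be the edge at its slot $(j,\eta)$. If $\|\alpha\|\le4d-2$, then by (6) the vectors $\alpha$ and $\alpha+\partial\{e\}$ are either both derivable or both not derivable. In either case

$$\varphi(\chi_\alpha\chi_{\partial\{e\}})=s_e\varphi(\chi_\alpha).$$

Apply this to the characters occurring in $x_eg$. We obtain $\varphi\big((-1)^{\eta\cdot y_j}g\big)=\varphi(s_ex_eg)$. Substitution in (3) gives the assertion. ∎

*Proof of Theorem 2.* Let $l_1,\dots,l_t$ be any of the functions (3), and let $I_1,\dots,I_t$ be the corresponding indicators. If $2\deg q+t\le d$, Lemma 5 gives

$$\varphi(q^2l_1\cdots l_t)=N^t\varphi\big((qI_1\cdots I_t)^2\big)\ge0 . \tag{7}$$

So $\varphi\ge0$ on $T_d$. Since $x_e^2=1$ after the substitution, $\varphi(|x|^2)=\nu$. Therefore $\Psi_d^*\le-\nu$.

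As $0\in P$, we have $f^*=-R^2$ and $\omega=R^2$. By Lemma 3,

$$\frac{\nu}{R^2}\ge\frac{N-1}{193h^3}. \tag{8}$$

Given $n$ and $d$, take the largest $h$ with $C_0hd\,4^h\le n$. For small $c_1$ we have $h\ge2$. Moreover $\nu\le n$, $h\le\log_2(n/d)$, and

$$4C_0(h+1)N^2>n/d.$$

The right side of (8) is thus at least an absolute constant times $\sqrt{n/d}\,/\ln^{7/2}(n/d)$. For small $c_1$ it exceeds $2$, so subtracting $1$ costs at most a factor $2$. ∎

## 5. Other Redundant Constraints and Branching

Products are not the only quadratic consequences of linear inequalities. Already on the orthant of dimension five there are nonnegative quadratic forms outside $T_2$. Also, dual estimates are usually applied within a branch and bound scheme. The example withstands both of these additions.

THEOREM 3. *For the problem constructed above, the following hold.*

(a) *The estimate remains at most $-\nu$ if we add to $T_d$ all quadratic functions that are nonnegative on some polyhedron defined by at most $d$ of the constraints (3).*

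(b) *Let $P$ be subdivided by a binary tree of splits $x_e\le t$ or $x_e\ge t$, where $-1<t<1$. If the tree has at most $2^d$ leaves, then $\Psi_d^*\le-\nu$ for the problem at some leaf, with the branching inequalities counted among its constraints.*

*Proof.* For a function $J$ of weight at most $d$, with values $0,1$ and with $\varphi(J)>0$, put $\varphi_J(g)=\varphi(Jg)/\varphi(J)$. By Lemma 5(a), $\varphi_J$ is nonnegative on squares of functions of weight at most $d$. As in (7), it is nonnegative on $T_d$.

(a) Let $Q$ be one of the added functions. Its constraints belong to at most $d$ nodes. Let $J$ run over the indicators of all assignments of the $y_i$ at these nodes. These indicators sum to $1$, so it suffices to prove $\varphi(JQ)\ge0$.

The matrix $\varphi(Jgg')$, where $g,g'$ run over $1$ and the $x_e$, is positive semidefinite. All its diagonal entries equal $\varphi(J)$. If $\varphi(J)=0$, the matrix vanishes and $\varphi(JQ)=0$.

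Otherwise, there is a Gaussian vector, possibly degenerate, with the same first and second moments as $\varphi_J$. For each constraint $l$ in question, Lemma 5(b) gives $\varphi_J((l-b)^2)=0$ with $b=0$ or $b=N$. The Gaussian vector therefore satisfies these constraints almost surely, and $\varphi_J(Q)\ge0$.

(b) Descend from the root, starting with $J=1$. At a split on $x_e$, put $J_\pm=J(1\pm x_e)/2$. The numbers $\varphi(J_\pm)$ are nonnegative and sum to $\varphi(J)>0$.

- If $\varphi(J_{-\varepsilon})=0$ for a sign $\varepsilon$, keep $J$ and pass to the side containing the value $x_e=\varepsilon$.
- If both numbers are positive, pass to a side with at most half of the remaining leaves. It contains a value $x_e=\varepsilon\in\{-1,1\}$. Replace $J$ by $J_\varepsilon$.

The second case occurs at most $d$ times, so $J$ always has weight at most $d$. After either step,

$$\varphi\big(J(x_e-\varepsilon)^2\big)=0.$$

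This equality persists for any later indicator $J'$. Indeed, $J'$ and $J-J'$ are both indicators, and their contributions are nonnegative by Lemma 5(a).

At the leaf, the Cauchy inequality gives $\varphi_J((x_e-\varepsilon)g)=0$ for every $g$ of weight at most $d$. So, under $\varphi_J$, each branching inequality in a product of degree at most $d$ can be replaced by a nonnegative constant. Thus $\varphi_J$ is nonnegative on the cone $T_d$ of the leaf, and $\varphi_J(|x|^2)=\nu$. ∎

## 6. Problems with Many Constraints

The factor $\sqrt{\ln m}$ in Theorem 1 becomes important when $m$ is very large. For fixed $d$ it cannot be removed, apart from powers of $\ln n$.

THEOREM 4. *There is an absolute constant $c_3>0$ such that, for $n^2\le m\le2^n$ and $2\le d\le c_1n$,*

$$1+G(n,m,d)\ge c_3\,\frac{\sqrt{n\ln m}}{d^2\ln^5n}.$$

*Proof.* Put $L=\lfloor c_1\ln m/(6d)\rfloor$. If $L=0$, then $\ln m=O(d)$ and Theorem 2 suffices.

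Otherwise put $n_1=\lfloor n/(3L)\rfloor$, so that $n_1\ge d/c_1$. Take $P$, $\nu$ and $R$ from Theorem 2 with $n_1$ in place of $n$. Let $U$ be a symmetric $1/2$-net of the unit sphere of $E^L$ with $|U|\le2\cdot5^L$.

The new variables are $x\in E^\nu$, $g\in E^L$ and a $\nu\times L$ matrix $X$. For every constraint $1+(a,x)\ge0$ of $P$ and every $u\in U$, impose

$$1+(a,x)-(u,\,g+X^Ta)\ge0 . \tag{9}$$

There are at most $3n_1L\le n$ variables and at most $2n\,5^L\le m$ constraints. The objective is $-|X|^2$, where $|X|^2$ is the sum of the squares of the entries.

We first bound the true optimum. Inequalities (9) imply that $x\in P$ and that the vectors $z_a=g+X^Ta$ satisfy $|z_a|\le2(1+(a,x))$. Let $w$ be a standard Gaussian vector in $E^L$. Let $\tau\ge1$ be the least number with $|(w,z_a)|\le\tau|z_a|$ for all $a$. The Gaussian tail bound gives $\mathbb E\,\tau^2=O(\ln n)$.

The vectors $a$ at one node have mean zero. Averaging over them gives $|g|\le2$ and $|(w,g)|\le2\tau$. Hence, for every $a$,

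$$0\le2\tau(1+(a,x))+(w,z_a)\le4\tau+(a,\,2\tau x+Xw).$$

So $(2\tau x+Xw)/(4\tau)\in P$, which gives $|Xw|\le6\tau R$. The feasible set is therefore bounded, and on it

$$|X|^2=\mathbb E\,|Xw|^2=O(R^2\ln n). \tag{10}$$

We now bound the dual estimate. Let $g$ be a centred Gaussian vector with covariance $I/(10d)$, and let

$$F=q(g)^2\prod_{j\le t}\big(1-(u_j,g)\big),\qquad u_j\in U,\quad \deg F\le d.$$

The probability that $F<0$ is at most $de^{-5d}$. Gaussian hypercontractivity [9, Chapter 5] states that $\|F\|_4\le3^{d/2}\|F\|_2$ for polynomials of degree at most $d$. By Hölder's inequality, $\|F\|_2\le3^d\|F\|_1$. The negative part of $F$ thus has mean at most

$$3^d\sqrt d\,e^{-5d/2}\|F\|_1\le\|F\|_1/2.$$

It follows that $\mathbb E\,F\ge0$.

Define a functional on polynomials in $(x,g,X)$ by substituting $X=xg^T$, taking the expectation in $g$, and applying the functional $\varphi$ of Section 4 in $x$. After the substitution, the left side of (9) becomes

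$$(1+(a,x))\,(1-(u,g)).$$

A polynomial of degree $r$ in $(x,g,X)$ acquires degree at most $r$ in each of $x$ and $g$. So, for a fixed product of constraints, the value of the functional at $q^2$ times this product is a quadratic form in the coefficients of the substituted $q$. Its matrix is the Kronecker product of two positive semidefinite matrices, by (7) and by $\mathbb E\,F\ge0$.

The functional is therefore nonnegative on $T_d$, and its value at $|X|^2$ is $\nu L/(10d)$. The origin is feasible, so (10) and Theorem 2 show that $1+\Delta_d/\omega$ is at least a constant times

$$\frac{\sqrt{n_1/d}}{\ln^4n}\cdot\frac{L}{d\ln n}.$$

It remains to use $n_1\ge n/(6L)$ and $L\ge c_1\ln m/(12d)$. ∎

## 7. Final Remarks

The value $\Phi_d^*$ is found from a linear program of size $m^{O(d)}$. By Theorem 1 it determines $\max_P|x|^2$ within the factor $1+32\sqrt{n\ln(8m/n)/d}$. For polynomially many constraints and $d\le c_1n$, Theorem 2 shows that the semidefinite program for $\Psi_d^*$ improves this worst-case guarantee by logarithmic factors at most.

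Three questions are not settled here. The first is the exact power of the logarithm in the Corollary. The second is the dependence on $d$ when $\ln m$ is a power of $n$, where Theorems 1 and 4 differ. The third concerns indefinite objectives. The lower bounds remain valid for the class of all quadratic objectives, but Theorem 1 then measures the gap by the diameter associated with the concave part, whose square can be much larger than $\omega$.

## References

1. Barak, B., S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra and A. Potechin (2019), A Nearly Tight Sum-of-Squares Lower Bound for the Planted Clique Problem, *SIAM Journal on Computing* **48**, 687–735.
2. Barak, B., P. Raghavendra and D. Steurer (2011), Rounding Semidefinite Programming Hierarchies via Global Correlation, *Proc. 52nd FOCS*, 472–481.
3. Bellare, M. and P. Rogaway (1995), The Complexity of Approximating a Nonlinear Program, *Mathematical Programming* **69**, 429–441.
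4. Bhaskara, A., M. Charikar, V. Guruswami, A. Vijayaraghavan and Y. Zhou (2012), Polynomial Integrality Gaps for Strong SDP Relaxations of Densest $k$-Subgraph, *Proc. 23rd SODA*, 388–405.
5. Brieden, A., P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits (2001), Deterministic and Randomized Polynomial-Time Approximation of Radii, *Mathematika* **48**, 63–105.
6. Gluskin, E. D. (1989), Extremal Properties of Orthogonal Parallelepipeds and Their Applications to the Geometry of Banach Spaces, *Mathematics of the USSR-Sbornik* **64**, 85–96.
7. Grigoriev, D. (2001), Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity, *Theoretical Computer Science* **259**, 613–622.
8. Handelman, D. (1988), Representing Polynomials by Positive Linear Functions on Compact Convex Polyhedra, *Pacific Journal of Mathematics* **132**, 35–62.
9. Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge.
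10. Kothari, P. K., R. Mori, R. O'Donnell and D. Witmer (2017), Sum of Squares Lower Bounds for Refuting Any CSP, *Proc. 49th STOC*, 132–145.
11. Lasserre, J. B. (2001), Global Optimization with Polynomials and the Problem of Moments, *SIAM Journal on Optimization* **11**, 796–817.
12. Nemirovski, A., C. Roos and T. Terlaky (1999), On Maximization of Quadratic Form over Intersection of Ellipsoids with Common Center, *Mathematical Programming* **86**, 463–473.
13. Nesterov, Yu. (1998), Semidefinite Relaxation and Nonconvex Quadratic Optimization, *Optimization Methods and Software* **9**, 141–160.
14. Rudelson, M. and R. Vershynin (2006), Sparse Reconstruction by Convex Relaxation: Fourier and Gaussian Measurements, arXiv:math/0602559.
15. Schmüdgen, K. (1991), The $K$-Moment Problem for Compact Semi-Algebraic Sets, *Mathematische Annalen* **289**, 203–206.
16. Schoenebeck, G. (2008), Linear Level Lasserre Lower Bounds for Certain $k$-CSPs, *Proc. 49th FOCS*, 593–602.
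17. Sherali, H. D. and C. H. Tuncbilek (1992), A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique, *Journal of Global Optimization* **2**, 101–112.
18. Shor, N. Z. (1992), Dual Estimates in Multiextremal Problems, *Journal of Global Optimization* **2**, 411–418.
19. Šidák, Z. (1967), Rectangular Confidence Regions for the Means of Multivariate Normal Distributions, *Journal of the American Statistical Association* **62**, 626–633.
20. Tanner, R. M. (1981), A Recursive Approach to Low Complexity Codes, *IEEE Transactions on Information Theory* **27**, 533–547.
21. Taveira Blomenhofer, A., S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera (2026), Optimal Degree Bounds for Sum-of-Squares Representations, arXiv:2610.24638.
22. Tulsiani, M. (2009), CSP Gaps and Reductions in the Lasserre Hierarchy, *Proc. 41st STOC*, 303–312.
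23. Ye, Y. (1992), On Affine Scaling Algorithms for Nonconvex Quadratic Programming, *Mathematical Programming* **56**, 285–300.
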